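# Which dispersion measure should a newsvendor know?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsvendor who knows only the mean and one dispersion measure of demand pays more than one who knows the distribution. We find the dispersion measure that minimizes the worst-case ratio of these two costs. Let $b>h$ be the unit shortage and holding costs. Variance, and every $p$th power deviation with $p>1$, gives the ratio $1+b/h$, which is also achieved with no dispersion information at all. The best possible ratio is $4b/(3b-h)$, and it is attained by ordering a conditional tail expectation. Every dispersion measure is dominated, for all cost parameters at once, by a member of a one-parameter family whose ratios we obtain in closed form. The mean absolute deviation about the median is the best symmetric measure, and the mean absolute deviation about the mean is the best fixed convex moment. The constant $4b/(3b-h)$ is also the exact price of requiring that pooling demands never increases the stock.

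## 1 Introduction

Suppose that $q$ items must be ordered before a random demand $X$ is revealed, at a cost $b$ per item short and $h$ per item left over. The usual advice is to order the mean $\mu$ plus a safety stock proportional to the standard deviation $\sigma$. Scarf [15] justified this advice by showing that

$$q=\mu+\frac{\sigma}{2}\Big(\sqrt{b/h}-\sqrt{h/b}\Big)$$

minimizes the worst-case expected cost. Kleer, van Leeuwaarden and Verseveldt [9] extended this analysis to the ambiguity sets

$$\mathcal P(\mu,s,\varphi)=\{X:\ \mathbb EX=\mu,\ \mathbb E\varphi(X)=s\},$$

where $\varphi$ is a strictly convex function of superlinear growth, such as $|x-\mu|^p$ with $p>1$. They found that the order depends on $p$ in a non-monotone way.

Their framework leaves the newsvendor with a choice of dispersion measure, and we ask which choice is best. Worst-case costs cannot decide this, since the levels $s$ of different measures are not comparable. Boonstra et al. [4] note a similar obstacle when comparing variance with mean absolute deviation (MAD). We therefore use the approximation ratio, which [9] uses for pricing. With $C(q,X)$ the expected cost and $\mathrm{OPT}(X)=\min_qC(q,X)$, we solve

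$$\min_{D}\ \inf_q\ \sup\Big\{\frac{C(q,X)}{\mathrm{OPT}(X)}:\ \mathbb EX=\mu,\ D(X)=s\Big\}, \tag{1}$$

where the outer minimum is over dispersion measures $D$.

**Dispersion measures.** We require that $D$ ignores shifts, scales with demand, and does not decrease under mean-preserving spreads. This includes the power deviations, MAD, semideviations and Gini's mean difference. After a rescaling it includes every $\varphi$ of [9]. The last requirement rules out encoding the optimal order itself in $D$.

**Regret and ratios.** Earlier work on the distribution-free newsvendor takes the information as given. It covers worst-case costs under MAD [2] and fractional moments [5], and absolute regret under several types of information [12]. The closest criteria are those of Zhu, Zhang and Ye [18], who minimize a cost ratio given the mean and either the standard deviation or the support, and of Besbes and Mouchtaki [3], who find the best ratio achievable from $n$ samples. In [3] the worst cases also have two points. For pricing with regular valuations, Tang, Tao and Wang [16] compare and optimize statistics that are monotone in first-order stochastic dominance. We know of no earlier treatment of the outer minimization in (1).

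**Approach.** We first express the inner supremum in (1) through the values of $D$ on two-point distributions. For orders that are too low we use the conditioning step of [9]. Orders that are too high need a different argument, because there the worst demands have rare, very large outliers. The resulting formula is explicit enough to be optimized over $D$.

**Applications.** The full-information order is a quantile. It can fall when demand becomes more variable, and it can rise when demands are pooled [7, 17]. We determine what it costs to exclude either anomaly. The best earlier guarantee we know for a rule that does so is the factor 2 of cost balancing [10], which in a single period orders an expectile [1]. In risk management, the same question asks which coherent risk measure best replaces value-at-risk. Dhaene et al. [6] study this cost for risk measures that dominate value-at-risk, and Li and Wang [11] match expected shortfall to value-at-risk for a given distribution. We obtain a distribution-free optimum.

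**Contributions.** For $b>h$ we prove the following.

- The value of (1) is $4b/(3b-h)$. It is attained by ordering the mean of the highest fraction $h(3b-h)/(b(b+h))$ of the demand distribution. Every dispersion measure is dominated at all cost ratios by a single measure of this tail type.
- Every superlinear $\varphi$ gives the ratio $1+b/h$, the same as ordering the mean. Among all convex $\varphi$, absolute deviations $|x-c|$ are optimal, and their best ratio tends to $3/2$ as $b/h\to\infty$. If one $\varphi$ must serve all levels $s$, then MAD is optimal.
- No order rule that avoids either anomaly beats $4b/(3b-h)$, even if it may use the entire distribution. For monopoly pricing, no dispersion measure gives a uniformly bounded ratio.

**Outline.** Section 2 derives the two-point formula. Section 3 uses it to find the optimal dispersion measures. Section 4 treats the applications, and Section 5 lists open problems.

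## 2 Reduction to two-point demand

As in [9], demand is real-valued with finite mean. We measure costs in units of $h$ and put $\theta=b/h$, so that

$$C(q,X)=\mathbb E(q-X)^++\theta\,\mathbb E(X-q)^+ .$$

We assume $\theta\ge1$. The case $\theta<1$ follows on replacing $X$ by $-X$.

Write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. We use two standard facts about this order. A conditional expectation of $X$ is dominated by $X$. A distribution on an interval is dominated by the distribution on the two endpoints that has the same mean.

**Assumption 2.1** (Conditions for $D$). *The value $D(X)\in[0,\infty]$ depends only on the distribution of $X$, and*

1. *$D(aX+c)=aD(X)$ for all $a>0$ and $c\in\mathbb R$;*
2. *$D(X)\le D(Y)$ whenever $X\le_{cx}Y$;*
3. *$0<D(X)<\infty$ whenever $X$ takes exactly two values.*

We call such a $D$ a *dispersion measure*. It vanishes on constants. It is *symmetric* if $D(-X)=D(X)$. It is *convex* if $D(X+Y)\le D(X)+D(Y)$ and $D$ is lower semicontinuous in $L^1$. Convex dispersion measures are deviation measures in the sense of [14].

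For $0<s<\infty$, let $\mathcal P(\mu,s,D)=\{X:\mathbb EX=\mu,\ D(X)=s\}$ and

$$R_\theta(D)=\inf_{k\in\mathbb R}\ \sup_{X\in\mathcal P(\mu,s,D)}\frac{C(\mu+ks,X)}{\mathrm{OPT}(X)} .$$

The supremum depends on the safety factor $k$, but not on $\mu$ or $s$. It is therefore also the worst ratio of the rule "order $\mathbb EX+kD(X)$" over all demands with positive finite dispersion. Our lower bounds use only two-point demands, so by shifting they also hold for this rule on nonnegative demands.

### 2.1 Two-point profiles

For $y>0$, let $B_y$ equal $1$ with probability $y/(1+y)$ and $-y$ otherwise. Every two-point distribution is a shifted and scaled $B_y$. Its cost function is

$$C(q,B_y)=\max\Big\{q,\ -\theta q,\ 1+\frac{(\theta y-1)(1-q)}{1+y}\Big\},\qquad \mathrm{OPT}(B_y)=\min\{\theta y,1\}, \tag{2}$$

where the third expression is the largest for $-y\le q\le1$. We call $\gamma(y)=D(B_y)$ the *profile* of $D$.

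**Proposition 2.1.** *The function $\gamma(y)$ is non-decreasing and $\gamma(y)/y$ is non-increasing. Hence the limits*

$$K_+=\lim_{y\downarrow0}\gamma(y)/y,\qquad K_-=\lim_{y\to\infty}\gamma(y)$$

*exist in $(0,\infty]$, and $\gamma(y)\le\min\{K_+y,K_-\}$.*

*Proof.* For $y<y'$, comparing supports gives $B_y\le_{cx}B_{y'}$ and $B_{y'}/y'\le_{cx}B_y/y$. Now apply Assumption 2.1. ∎

The constants $K_+$ and $K_-$ measure the response of $D$ to a rare upward or downward outlier. For convex $D$ they control all distributions.

**Proposition 2.2.** *If $D$ is convex and $K_\pm<\infty$, then for every $X$ and every $t\in\mathbb R$,*

$$D(X)\le K_+\,\mathbb E(X-t)^++K_-\,\mathbb E(t-X)^+ .$$

*Proof.* Let $0\le Z\le L$ have mean $m\in(0,L)$, and put $y=m/(L-m)$. Then $Z\le_{cx}m+(L-m)B_y$ and $-Z\le_{cx}-m+mB_{1/y}$. Proposition 2.1 gives

$$D(Z)\le K_+\mathbb EZ,\qquad D(-Z)\le K_-\mathbb EZ .$$

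By truncation and lower semicontinuity, both bounds extend to every integrable $Z\ge0$. Apply subadditivity to $X-t=(X-t)^+-(t-X)^+$. ∎

### 2.2 The exact ratio

For a nonnegative multiple $g$ of a profile, write $g'(0)=\lim_{y\downarrow0}g(y)/y$ and define

$$F_\theta(g)=1+\max\Big\{g(\infty)-1,\ \ \frac{1+g'(0)}{\theta},\ \ \sup_{y\ge1/\theta}\frac{(\theta y-1)(1-g(y))}{1+y}\Big\}. \tag{3}$$

In particular $F_\theta(0)=1+\theta$. The first two terms will account for overstocking and the third for understocking.

**Theorem 2.1.** *Let $D$ be a dispersion measure and let $k\ge0$. Then*

$$\sup_{X\in\mathcal P(\mu,s,D)}\frac{C(\mu+ks,X)}{\mathrm{OPT}(X)}\ \ge\ F_\theta(k\gamma), \tag{4}$$

*even when the supremum is restricted to two-point distributions. Equality holds if $D$ is convex or $k=0$. For $k<0$, the supremum over two-point distributions is at least $1+\theta$. Consequently*

$$\inf_{k\ge0}F_\theta(k\gamma)\le R_\theta(D)\le1+\theta,$$

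*with equality on the left for convex $D$.*

*Proof.* Take $\mu=0$ and $s=1$, and put $g=k\gamma$. The demand $B_y/\gamma(y)$ is feasible and has ratio $C(g(y),B_y)/\min\{\theta y,1\}$.

The first expression in (2), with $y\to\infty$, gives the first term of (3). For $y\ge1/\theta$, the third expression in (2) gives the third term of (3). When $k<0$, it gives at least $1+\theta$ as $y\to\infty$. For $y<1/\theta$, the same expression bounds the ratio from below by

$$\frac{1+\theta+(1-\theta y)\,g(y)/y}{\theta(1+y)} .$$

Letting $y\downarrow0$ gives the second term of (3). This proves the lower bounds.

For the upper bound, put $e=F_\theta(g)-1>0$, which we may assume to be finite. Fix $X\in\mathcal P(0,1,D)$.

*Case 1: some optimal order $t$ satisfies $t\le k$.* Put $P=\mathbb E(X-t)^+$ and $N=\mathbb E(t-X)^+$, so that $t=N-P$ and $\mathrm{OPT}(X)=N+\theta P$. We have

$$k=kD(X)\le g'(0)P+g(\infty)N.$$

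This is trivial if $k=0$, and follows from Proposition 2.2 otherwise. The slope of $C(\cdot,X)$ is at most one, so

$$C(k,X)-\mathrm{OPT}(X)\le k-t\le(1+g'(0))P+(g(\infty)-1)N\le e\,(\theta P+N).$$

*Case 2: every optimal order exceeds $k$.* Put $w=\mathbb P(X>k)$. The right derivative $1-(1+\theta)w$ of $C(\cdot,X)$ at $k$ is negative. Also $w<1$, because $\mathbb EX=0\le k$. Hence $y=w/(1-w)>1/\theta$.

As in [9], replace $X$ by its conditional means on $\{X>k\}$ and $\{X\le k\}$. The result is distributed as $vB_y$, where $v=\mathbb E(X\mid X>k)>k$. Since $vB_y\le_{cx}X$, we have $v\gamma(y)\le1$ and $\mathrm{OPT}(X)\ge v$. The cost of ordering $k$ is unchanged, because it is affine in the demand on either side of $k$. By (2) and $k/v\ge g(y)$,

$$\frac{C(k,X)}{\mathrm{OPT}(X)}\le C(k/v,B_y)=1+\frac{(\theta y-1)(1-k/v)}{1+y}\le1+e. \qquad ∎$$

### 2.3 Dispersion functions

Let $\varphi:\mathbb R\to\mathbb R$ be convex and not affine, and let $s>\varphi(\mu)$. Write $R_\theta(\mu,s,\varphi)$ for the minimax ratio over $\mathcal P(\mu,s,\varphi)$. To apply Theorem 2.1, we use the Luxemburg functional

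$$D_\varphi(X)=\inf\big\{\sigma>0:\ \mathbb E\varphi\big(\mu+(X-\mathbb EX)/\sigma\big)\le s\big\}.$$

**Proposition 2.3.** *The functional $D_\varphi$ is a convex dispersion measure. For $k\ge0$, the order $\mu+k$ has worst-case ratio $F_\theta(k\gamma)$ over $\mathcal P(\mu,s,\varphi)$, where $\gamma$ is the profile of $D_\varphi$. Moreover, $R_\theta(\mu,s,\varphi)=R_\theta(D_\varphi)$.*

*Proof.* Subtracting a supporting line at $\mu$, as in [9, Proposition 2.1], we may assume $\varphi\ge\varphi(\mu)=0$. The first two conditions of Assumption 2.1 are immediate. Subadditivity follows from convexity of $\varphi$, and lower semicontinuity from Fatou's lemma.

For two-point $X$, the expectation defining $D_\varphi$ is continuous in $\sigma$, with limit $\infty$ at $0$ and limit $0$ at $\infty$. This gives the third condition. It also shows that the two-point members of $\mathcal P(\mu,1,D_\varphi)$ lie in $\mathcal P(\mu,s,\varphi)$.

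If $X\in\mathcal P(\mu,s,\varphi)$, convexity gives $\mathbb E\varphi(\mu+(X-\mu)/\sigma)\ge s/\sigma>s$ for $\sigma<1$, so $D_\varphi(X)=1$. Thus $\mathcal P(\mu,s,\varphi)$ is contained in $\mathcal P(\mu,1,D_\varphi)$ and contains all its two-point members. Theorem 2.1 completes the proof. ∎

## 3 Optimal dispersion measures

For given $K_+$ and $K_-$, formula (3) favors the largest profile. We identify that profile first among all dispersion measures, and then among those that come from a function $\varphi$.

### 3.1 Tail deviation

For $\lambda>0$, define the *tail deviation*

$$T_\lambda(X)=\min_t\big\{\mathbb E(t-X)^++\lambda\,\mathbb E(X-t)^+\big\}.$$

This is the optimal cost of a newsvendor with cost ratio $\lambda$. It is a convex dispersion measure, and by (2) its profile is $\min\{\lambda y,1\}$.

Let $\mathrm{ES}_\beta(X)$ be the expected shortfall, that is, the average of the quantile function of $X$ over $(1-\beta,1)$. It equals $\mathbb E(X\mid X\ge t)$ whenever $\mathbb P(X\ge t)=\beta$. The formula $\mathrm{ES}_\beta(X)=\min_t\{t+\mathbb E(X-t)^+/\beta\}$ of [13] shows that

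$$\mathbb EX+T_\lambda(X)=\mathrm{ES}_{1/(1+\lambda)}(X). \tag{5}$$

**Theorem 3.1.** *Let $D$ be a dispersion measure.*

*(i) If $K_+$ or $K_-$ is infinite, then $R_\theta(D)=1+\theta$, and every positive safety factor has an infinite worst-case ratio.*

*(ii) Otherwise, put $\lambda=K_+/K_-$. Then $R_\theta(D)\ge R_\theta(T_\lambda)$ for every $\theta\ge1$, and*

$$R_\theta(T_\lambda)=\max\Big\{\frac{4\theta}{3\theta-1},\ \ \frac{1+\theta}{1+\theta-\big((\sqrt\theta-\sqrt\lambda)^+\big)^2},\ \ \frac{(1+\theta)(\theta+\lambda)}{\theta^2+\lambda}\Big\}. \tag{6}$$

*Proof.* In case (i), $F_\theta(k\gamma)=\infty$ for all $k>0$, so Theorem 2.1 gives the claim. In case (ii), the profile of $K_-T_\lambda$ is $\min\{K_+y,K_-\}$. It has the same two limits as $\gamma$ and is at least $\gamma$. The inequality therefore follows from (3) and Theorem 2.1.

To prove (6), define

$$M(\kappa)=\sup_{y\ge1/\theta}\frac{(\theta y-1)(1-\kappa y)}{1+y}.$$

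Then $M(0)=\theta$, and $M(\kappa)=0$ for $\kappa\ge\theta$. With $z=1+y$, the fraction equals

$$\theta(1+\kappa)+\kappa(1+\theta)-\theta\kappa z-(1+\theta)(1+\kappa)/z .$$

For $0<\kappa\le\theta$ it is largest at $z^2=(1+1/\theta)(1+1/\kappa)$, which is admissible. Hence

$$M(\kappa)=\Big(\sqrt{\theta(1+\kappa)}-\sqrt{\kappa(1+\theta)}\Big)^2,\qquad 0\le\kappa\le\theta .$$

For $g(y)=k\min\{\lambda y,1\}$ we have $1-g(y)=\max\{1-\lambda ky,1-k\}$, so

$$F_\theta(g)-1=\max\Big\{k-1,\ \ \frac{1+\lambda k}{\theta},\ \ \theta(1-k),\ \ M(\lambda k)\Big\}. \tag{7}$$

The first two functions increase in $k$ and the last two are non-increasing. Their sublevel sets are intervals, which have a common point as soon as they meet pairwise. The minimum of (7) over $k\ge0$ is thus the largest of the four values at which an increasing function meets a non-increasing one. These are as follows.

- The functions $k-1$ and $\theta(1-k)$ meet at $k=1$, with value $0$.
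- The functions $(1+\lambda k)/\theta$ and $\theta(1-k)$ meet at $k=(\theta^2-1)/(\theta^2+\lambda)$, with value $\theta(1+\lambda)/(\theta^2+\lambda)$.
- The functions $(1+\lambda k)/\theta$ and $M(\lambda k)$ meet at $\lambda k=(\theta-1)^2/(3\theta-1)$. There $1+\lambda k=\theta(1+\theta)/(3\theta-1)$, and both equal $(1+\theta)/(3\theta-1)$.
- If $\lambda\ge\theta$, the functions $k-1$ and $M(\lambda k)$ meet at $k=1$, with value $0$. Otherwise they meet at $k=(1+\theta)/\Delta$, where $\Delta=1+\theta-(\sqrt\theta-\sqrt\lambda)^2$. There $1+\lambda k=(1+\sqrt{\theta\lambda})^2/\Delta$, and both equal $(\sqrt\theta-\sqrt\lambda)^2/\Delta$.

Adding one to these values gives (6). ∎

The parameter $\lambda$ in (ii) does not depend on the costs. We can now solve (1).

**Corollary 3.1** (Best dispersion measure). *For $\theta>1$,*

$$\min_DR_\theta(D)=\frac{4\theta}{3\theta-1}=\frac{4b}{3b-h}.$$

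*The minimum is attained by $T_{\lambda^*}$, where $\lambda^*=(\theta-1)^2/(3\theta-1)$, with safety factor one. The resulting order is*

$$q=\mathrm{ES}_{\beta^*}(X),\qquad \beta^*=\frac{3\theta-1}{\theta(1+\theta)}. \tag{8}$$

*Proof.* Theorem 3.1 gives the lower bound. Substituting $\lambda=\lambda^*$ and $k=1$ in (7) gives equality, and (5) gives (8). ∎

For $\theta=1$, Theorem 3.1 shows that every dispersion measure has ratio $2$.

**Corollary 3.2** (Symmetric measures). *For every $\theta\ge1$, the mean absolute deviation about the median, $T_1(X)=\min_t\mathbb E|X-t|$, is optimal among symmetric dispersion measures. Its ratio is*

$$\max\Big\{\frac{4\theta}{3\theta-1},\ \frac{1+\theta}{2\sqrt\theta},\ \frac{(1+\theta)^2}{1+\theta^2}\Big\}.$$

*Proof.* The variables $-B_y$ and $yB_{1/y}$ have the same distribution. Symmetry thus gives $\gamma(y)=y\gamma(1/y)$, and so $K_+=K_-$. Apply Theorem 3.1. ∎

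**Corollary 3.3** (High service levels). *Let $D$ be convex. Either $R_\theta(D)=1+\theta$ for all $\theta$, or $K_\pm<\infty$ and*

$$R_\theta(D)\sim\tfrac12\sqrt{\theta K_-/K_+}\qquad(\theta\to\infty).$$

*Proof.* By Theorem 3.1(i) we may assume $K_\pm<\infty$. The second term of (6) gives the lower bound. For the upper bound take $k=\frac12\sqrt{\theta/(K_+K_-)}$. The first term of (3) then has the stated size, and the second tends to zero. Only those $y$ with $\gamma(y)<1/k$ contribute positively to the third term, and they tend to zero uniformly. For any $\varepsilon\in(0,1)$ and large $\theta$, that term is therefore at most

$$\sup_{y>0}\theta y\big(1-(1-\varepsilon)kK_+y\big)=\frac{\theta}{4(1-\varepsilon)kK_+}=\frac{\sqrt{\theta K_-/K_+}}{2(1-\varepsilon)}. \qquad ∎$$

### 3.2 Absolute deviation

We return to the sets $\mathcal P(\mu,s,\varphi)$ of Section 2.3. Define

$$\gamma_\lambda(y)=\frac{\lambda y}{1+\lambda y},\qquad G_\theta(\lambda)=\min_{k\ge0}F_\theta(k\gamma_\lambda).$$

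**Theorem 3.2.** *(i) If $\varphi(x)/|x|\to\infty$ in at least one direction, then $R_\theta(\mu,s,\varphi)=1+\theta$, and every order $q>\mu$ has an infinite worst-case ratio.*

*(ii) Otherwise $D_\varphi$ has finite $K_\pm$, and $R_\theta(\mu,s,\varphi)\ge G_\theta(\lambda)$ for every $\theta\ge1$, where $\lambda=K_+/K_-$. Equality holds for $\varphi(x)=|x-\mu-c|$ with $|c|<s$, for which $\lambda=(s+c)/(s-c)$.*

*Proof.* Normalize so that $\mu=0$ and $\varphi\ge\varphi(0)=0$. Put $A_\pm=\lim_{x\to\infty}\varphi(\pm x)/x\in[0,\infty]$. The mean-zero distribution on $\{1/u,-1/v\}$ has weights proportional to $u$ and $v$. It satisfies $\mathbb E\varphi(X)\le s$ exactly when

$$H(u,v)=u\big(\varphi(1/u)-s\big)+v\big(\varphi(-1/v)-s\big)\le0 .$$

The function $H$ is convex on $(0,\infty)^2$, being a sum of perspectives of convex functions. The demand $B_y/\sigma$ corresponds to $(u,v)=(\sigma,\sigma/y)$. Hence $H$ vanishes on the curve $(\gamma(y),\gamma(y)/y)$.

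If $K_+<\infty$, this curve tends to $(0,K_+)$ as $y\downarrow0$. If $K_-<\infty$, it tends to $(K_-,0)$ as $y\to\infty$. Taking limits in $H=0$ gives, respectively,

$$sK_+=A_++K_+\varphi(-1/K_+),\qquad sK_-=A_-+K_-\varphi(1/K_-). \tag{9}$$

An infinite $A_\pm$ therefore forces an infinite $K_\pm$. Part (i) follows from Proposition 2.3 and Theorem 3.1(i).

If both $A_\pm$ are finite, then $\varphi(x)\le(A_++A_-)|x|$. So $D_\varphi$ is at most a multiple of MAD, and both $K_\pm$ are finite. By convexity and continuity, $H\le0$ on the open segment from $(0,K_+)$ to $(K_-,0)$. The ray $(\sigma,\sigma/y)$ meets this segment at $\sigma=K_-\gamma_\lambda(y)$. Hence $\gamma\le K_-\gamma_\lambda$. Both sides have the same limits $K_\pm$, so (3) gives the inequality in (ii).

Finally, take $\varphi(x)=|x-c|$ with $|c|<s$. A feasible two-point distribution has one atom on each side of $c$. The constraint $\mathbb E|X-c|=s$ then reads $(s+c)u+(s-c)v=2$. The curve is thus the segment itself, with $K_-=2/(s+c)$ and $K_+=2/(s-c)$. ∎

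Part (i) covers every function admitted by [9, Assumption 2.2], and it applies to Scarf's order when $b>h$. The reason is that a remote outlier can use up the entire dispersion while adding almost nothing to the optimal cost.

**Theorem 3.3.** *For $\theta>1$, the minimum of $R_\theta(\mu,s,\varphi)$ over all $\varphi$ and $s$ is*

$$R^\circ=\frac{3(1+\theta)}{4\theta+1-2\sqrt{\theta^2-\theta+1}} .$$

*With $\kappa=\theta(R^\circ-1)-1$, this ratio is attained by ordering $\mu+\sigma$, where $\sigma>0$ solves*

$$\mathbb E\big|X-\mu-(1/R^\circ-1/\kappa)\sigma\big|=(1/R^\circ+1/\kappa)\sigma .$$

*Proof.* By Theorem 3.2 we must minimize $F_\theta(g)$ over $g=0$ and the functions $g(y)=(1/k+1/(\kappa y))^{-1}$ with $k,\kappa>0$. Fix $R=1+e$ with $0<e<\theta$. The first two terms of (3) are at most $e$ exactly when $k\le R$ and $\kappa\le\theta e-1$. Since $g$ increases in both parameters, the third term is smallest for $k=R$ and $\kappa=\theta e-1$, which must be positive.

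After clearing denominators, the third term is at most $e$ exactly when

$$e\kappa(1+\theta)y^2-R(\theta-e)y+R^2\ge0\qquad\text{for all }y\ge1/\theta .$$

This quadratic is positive for $y\le1/\theta$. The condition is therefore that its discriminant is nonpositive:

$$(\theta-e)^2\le4e(\theta e-1)(1+\theta).$$

Equivalently, $(4\theta^2+4\theta-1)e^2-2(\theta+2)e-\theta^2\ge0$. The left side is negative at $e=1/\theta$ and positive at $e=\theta$. Its only positive root is

$$\frac{\theta+2+2(1+\theta)\sqrt{\theta^2-\theta+1}}{4\theta^2+4\theta-1}=R^\circ-1 .$$

The stated rule comes from the absolute deviation with $K_-=R^\circ$ and $K_+=\kappa$, used with safety factor one. ∎

In Theorem 3.3 the kink of $\varphi$ moves with the scale of demand. If $\varphi$ must be chosen before $s$ is known, the kink is best placed at the mean.

**Theorem 3.4.** *For every $\varphi$ and $\mu$, we have $\sup_sR_\theta(\mu,s,\varphi)\ge G_\theta(1)$. The function $\varphi(x)=|x-\mu|$ has ratio $G_\theta(1)$ for every $s$, and*

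$$G_\theta(1)=\begin{cases}\dfrac{(1+\theta)^2}{1+\theta^2},&1\le\theta\le2,\\[3mm] \max\Big\{\dfrac{4(1+\theta)^2}{\theta(3\theta+4)},\ \dfrac{1+\theta}{2\sqrt{1+\theta}-1}\Big\},&\theta\ge2.\end{cases}$$

*Proof.* The claim about $|x-\mu|$ is the case $c=0$ of Theorem 3.2(ii). For the lower bound we may assume $A_\pm<\infty$, since $G_\theta(1)\le1+\theta$. Put $A=A_++A_->0$. By (9), $K_\pm\le A/s\to0$ as $s\to\infty$. Using (9) again, $sK_\pm\to A$, so $\lambda\to1$. The function $G_\theta$ is continuous, because $k$ can be restricted to $[0,1+\theta]$ and $\gamma_\lambda(y)$ is continuous in $\lambda$ uniformly in $y$. The lower bound follows.

To compute $G_\theta(1)$, put $n=1+\theta$ and $w=y/(1+y)$. The terms of (3) are $k-1$, $(1+k)/\theta$ and the non-increasing function

$$U(k)=\max_{1/n\le w\le1}(nw-1)(1-kw).$$

Here $U(k)=\theta(1-k)$ for $k\le n/(2n-1)$, and $U(k)=(n-k)^2/(4nk)$ for $n/(2n-1)\le k\le n$.

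The function $U$ meets $k-1$ at $k=n/(2\sqrt n-1)$. It meets $(1+k)/\theta$ at $k=(\theta^2-1)/(\theta^2+1)$ if $\theta\le2$, and at $k=n\theta/(3\theta+4)$ if $\theta\ge2$. As in Theorem 3.1, $G_\theta(1)-1$ is the larger of the two meeting values. For $\theta\le2$, the first is below $1/4$ and the second is at least $4/5$. ∎

### 3.3 Numerical results

Table 1 evaluates the formulas above.

| Information besides the mean | $b/h=2$ | $b/h=10$ | $b/h=100$ | $b/h\to\infty$ |
|---|---|---|---|---|
| Variance, or any power $p>1$ | 3 | 11 | 101 | $\sim b/h$ |
| MAD about the mean | 1.80 | 1.95 | 5.29 | $\sim\frac12\sqrt{b/h}$ |
| MAD about the median | 1.80 | 1.74 | 5.05 | $\sim\frac12\sqrt{b/h}$ |
| Best dispersion function | 1.63 | 1.51 | 1.50 | $3/2$ |
| Best dispersion measure | 1.60 | 1.38 | 1.34 | $4/3$ |

*Table 1: Minimax cost ratios.*

On common distributions the order (8) does much better than its guarantee. For $b/h=10$, its ratio is $1.001$ for exponential demand and $1.05$ for Pareto demand with tail index $3/2$.

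Formula (6) also gives the best measure when the costs are not yet known. For example, $T_{5.5}$ has ratio below $2.39$ for all $1\le\theta\le100$. No dispersion measure achieves $2.38$ throughout this range. To see this, take $\theta=100$ in (6) if $\lambda\le5.5$, and $\theta=\sqrt{5.5}$ otherwise.

## 4 Applications

### 4.1 Stocking without anomalies

Consider any rule that assigns an order $Q(X)$ to each demand distribution. Call it *monotone* if $X\le_{cx}Y$ implies $Q(X)\le Q(Y)$. Call it *subadditive* if $Q(X+Y)\le Q(X)+Q(Y)$, so that pooling never increases the stock. We assume no continuity or scaling property.

**Theorem 4.1.** *Let $\theta>1$, and let $Q$ be monotone or subadditive. If $C(Q(X),X)\le R\cdot\mathrm{OPT}(X)$ for all nonnegative two-point demands, then $R\ge4\theta/(3\theta-1)$. The rule (8) has both properties and achieves this guarantee for every integrable demand.*

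*Proof.* The last statement follows from (5) and Corollary 3.1. For the first, let $I_w$ be Bernoulli with mean $w$. For every $q$,

$$C(q,I_w)\ge\theta w+\big(1-(1+\theta)w\big)q,\qquad\mathrm{OPT}(I_w)=\min\{\theta w,1-w\}.$$

For $w<1/(1+\theta)$ and $v>0$, the guarantee therefore forces

$$Q(vI_w)\le\frac{(R-1)\theta vw}{1-(1+\theta)w}. \tag{10}$$

Now take $w=2/(1+\theta)$ and an integer $m\ge3$. If $Q$ is monotone, then $Q(I_w)\le Q(mI_{w/m})$. If $Q$ is subadditive, write $I_w$ as a sum of indicators of $m$ disjoint, equally likely events, to get $Q(I_w)\le mQ(I_{w/m})$. In both cases, (10) and $m\to\infty$ give $Q(I_w)\le(R-1)\theta w$. Hence

$$R(1-w)\ge C(Q(I_w),I_w)\ge\theta w-Q(I_w)\ge(2-R)\theta w,$$

which rearranges to $R(3\theta-1)\ge4\theta$. ∎

The rule (8) is also the most conservative optimal rule in the following sense. Suppose that $\mathbb EX+kD(X)$ is optimal, that $D$ is convex, and that the order never exceeds the largest possible demand. Then $kK_-\le1$, and the second term of (3) gives $kK_+\le\lambda^*$. By Proposition 2.2, $kD\le T_{\lambda^*}$.

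Up to a constant factor, $C$ is the quantile loss used to score value-at-risk at level $\theta/(1+\theta)$. Theorem 4.1 thus shows that expected shortfall is a minimax replacement for value-at-risk among all subadditive law-invariant risk measures. At high levels, its tail probability should be about three times that of the value-at-risk. For the 99% level, the optimal tail probability is 2.99% and the loss ratio is at most $1.338$. By (7), the tail probability of 2.5% used in the Basel market risk rules gives $1.404$.

### 4.2 Monopoly pricing

A seller who posts a price $r$ to a buyer with valuation $X\ge0$ earns $r\,\mathbb P(X\ge r)$. Under mean-variance information, the approximation ratio grows without bound with the coefficient of variation [8]. In contrast with stocking, no other dispersion measure gives a uniform bound.

**Proposition 4.1.** *Let $D$ be a dispersion measure and let $R\ge1$. No price depending only on $\mathbb EX$ and $D(X)$ earns a fraction $1/R$ of the optimal revenue for all nonnegative two-point valuations.*

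*Proof.* Suppose such a price exists. Take $L>R$, and let $X$ equal $L$ with probability $1/L$ and $0$ otherwise. The optimal revenue is one, so the price for $X$ satisfies $r\ge L/R>1$.

Put $s=D(X)$ and $X_y=1+sB_y/\gamma(y)$. Then $X$ is distributed as $X_{y_0}$ with $y_0=1/(L-1)$. For $y<y_0$, the valuation $X_y$ has the same mean and dispersion as $X$, and it is nonnegative by Proposition 2.1. Its lower atom is below one, so the price $r$ earns at most $ry$. The revenues from pricing at its two atoms add up to at least the mean, so its optimal revenue is at least $1/2$. Letting $y\downarrow0$ gives a contradiction. ∎

## 5 Conclusion and future research

The worst-case value of a convex dispersion measure to the newsvendor is determined by its two-point profile. Measures that respond superlinearly to outliers do not improve on ordering the mean. Absolute deviations are optimal among convex moments, and tail deviations are optimal overall.

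Two questions remain open. When $\mu$ and $s$ are fixed, a known support is additional information, and it may change the optimal measure. Also, the proof of Theorem 4.1 pools dependent demands, and we do not know the exact constant when subadditivity is required only for independent ones.
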